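# Sample Paths of Bayesian Learning under a Common Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Myopic agents with a common prior accumulate private information about fixed fundamentals and play a Bayesian equilibrium at each date. Their actions are known to converge almost surely if best responses form a contraction. We study the sample paths without that assumption. In concave games with a rich enough set of fundamentals, any finitely supported law of successive action profiles can be approximated by exact equilibria, provided each action is optimal at the moment it is adopted. As a result, equilibria can fail to converge on almost every path although they are unique, converge in mean square, and the fundamentals are learned. Among well-posed linear economies, a sign pattern of interactions guarantees almost sure convergence if and only if it has no negative feedback loop. In Muth's market, convergence under all information structures breaks down at a critical demand slope $\beta_c$ with $1<\beta_c\le\pi^2/4$. The counterexamples use exogenous information that arrives very slowly. *Journal of Economic Literature* Classification Numbers: C72, C73, D82, D83, D84.

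## 1. INTRODUCTION

A Bayesian's forecasts of a fixed bounded quantity converge almost surely. In a market, each agent must also forecast what the others will do. Does behavior still settle down?

Following Townsend [14] and Feldman [4], Nyarko [10] showed that it does, for arbitrary increasing information, under two conditions. Priors must be mutually absolutely continuous, and best responses must form a contraction. Every order of belief then converges by a martingale argument, and the contraction makes high orders negligible.

The role of the contraction was left unsettled. The "anything is possible" result in [10, Section 9] selects beliefs about rivals' actions afresh at each date, so as to rationalize a prescribed path. If those beliefs must be the conditional laws of actual play, that freedom disappears. In Muth's market, for instance, equilibrium is then unique and converges in mean square however steeply demand falls. One might therefore expect a common prior and a unique equilibrium to suffice for almost sure convergence. We show that they do not.

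The paper makes two contributions. The first is a description of the finite paths that a common prior allows (Theorem 4.1). In equilibrium an action is optimal at every date on which it is played. We show that, if the set of fundamentals is rich enough, only optimality at the moment of adoption restricts the succession of action profiles. All other constraints can be met by timing the signals and changing the law by an arbitrarily small amount.

The second is a set of results on convergence. The linear economies below are assumed well-posed, a definiteness condition that gives a unique equilibrium under every information structure.

* When fundamentals shift marginal utilities additively, an interior equilibrium that is unstable under Cournot adjustment is also unstable under fully rational learning, for some information structure (Theorem 5.2). For linear economies with two agents, contraction is therefore necessary and sufficient, apart from one boundary case.
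* Convergence can fail even when Cournot adjustment is stable. It fails for the optimal decisions of a quadratic team with three members, and in Muth's market at every slope above $\pi^2/4$, given enough classes of firms (Theorems 6.1 and 2.1).
* A sign pattern of linear interactions guarantees convergence exactly when it has no negative feedback loop (Corollary 6.2).
* Contraction is not necessary in general. The market always converges at slopes slightly above one (Proposition 7.1).

The closest precedent for Theorem 4.1 is due to Jakobsen, Sørensen and Conitzer [6]. They time any finite extensive form so that clocks reveal almost nothing, and obtain approximate equilibria in which players act only at their own nodes. We need exact optimality at all dates, including those on which an agent merely waits. The idea of hiding the order of moves is theirs, and related ideas appear in [1] and [3]. We use Ramsey's theorem to remove dependence on numerical labels, as in [9]. Describing outcomes by obedience constraints follows [2], and the use of rare extreme fundamentals follows [7]. Convergence results such as [16] concern a public belief and assume convergent best-response dynamics. We know of no earlier example of almost sure non-convergence with a common prior, fixed bounded fundamentals and a well-posed linear economy.

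Section 2 presents the market example and the three steps of the argument. Section 3 gives the model, and Sections 4–6 carry out the steps. Section 7 contains the positive result and the questions left open. Proofs are in the appendix.

## 2. A MOTIVATING EXAMPLE

Take the market of [10, Section 2], with arbitrary information. Price-taking firms fall into $m$ classes of sizes $\omega_i>0$, where $\sum_i\omega_i=1$. A bar denotes the weighted average over classes. Inverse demand has a bounded unknown intercept $\alpha$ and a known slope parameter $\beta>-1$. Class $i$ has increasing information $\mathscr F_{in}$ and produces its expected price:

$$y_{in}=E[\alpha-\beta\bar y_n\mid\mathscr F_{in}].\tag{2.1}$$

Define the inner product

$$\langle x,z\rangle=E\Big[\sum_i\omega_ix_iz_i+\beta\bar x\bar z\Big].\tag{2.2}$$

Equation (2.1) says that $y_n$ is the orthogonal projection of the full-information profile, whose entries all equal $\alpha/(1+\beta)$, onto the profiles measurable at date $n$. So $y_n$ is unique among square-integrable profiles and converges in mean square. The almost sure result of [10] requires $|\beta|<1$, which is also the eductive stability condition of [5].

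**THEOREM 2.1.** *There is a number $\beta_c$, with $1.001<\beta_c\le\pi^2/4$, such that:*

(a) *If $-1<\beta<\beta_c$, outputs converge almost surely for all class sizes, all bounded $\alpha$ and all information.*

(b) *If $\beta>\beta_c$, this fails for some class sizes, bounded $\alpha$ and information.*

(c) *If $\beta>\pi^2/4$, there is a market with equal classes in which $\alpha$ and all outputs are positive and bounded, every class learns $\alpha$ in the limit, and with probability one $\bar y_n$ does not converge. Three classes suffice if $\beta\ge30$.*

Part (c) is reached in three steps.

*Step I (Removing the calendar).* We may reason as though a firm had no clock and reconsidered its output only when called upon.

*Step II (From excursions to non-convergence).* Suppose that an arbitrarily small doubt about $\alpha$ can produce an output swing of fixed size, with probability bounded away from zero. Then a summable sequence of doubts produces infinitely many swings.

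*Step III (Self-sustaining revisions).* Give each class a sinusoidal list of outputs, with phases spread over half a circle. The classes take turns moving along their lists, half a period per turn, and no class knows where its turns begin. Averaging over classes multiplies the sinusoid by about $2/\pi$. Averaging over the unknown starting point gives another factor $2/\pi$. The order of turns reverses the sign, so a class that produces much expects the others to be producing little. The swing sustains itself once $\beta(2/\pi)^2>1$.

## 3. TERMINOLOGY AND THE FORMAL MODEL

### 3.1. Economies and Environments

There are $m$ agents. Agent $i$ chooses $a_i$ in a convex polyhedron $A_i$, such as an interval, the real line, or a simplex of mixed actions. Her utility $u_i(\theta,a)$ depends on fundamentals $\theta\in\Theta$. It is concave and differentiable in $a_i$, with gradient $g_i(\theta,a)$. Let $D_i(a_i)$ be the cone of feasible directions at $a_i$. We write $|\cdot|$ for the maximum norm and $\mathbf 1=(1,\dots,1)$.

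An *environment* consists of a probability space (the common prior), a random $\theta$, and increasing $\sigma$-algebras $(\mathscr F_{in})_{n\ge0}$ for each agent. An *equilibrium* consists of $\mathscr F_{in}$-measurable actions $a_{in}$ that maximize current expected utility:

$$d\cdot E[g_i(\theta,a_n)\mid\mathscr F_{in}]\le0\qquad\text{for all }d\in D_i(a_{in}).\tag{3.1}$$

This is the dynamic setting of [10, Section 6] with equal priors. Learning is *complete* if $\theta$ is measurable with respect to $\bigvee_n\mathscr F_{in}$ for each $i$.

### 3.2. Separable and Linear Economies

An economy is *separable* if each $A_i$ is an interval with $0$ in its interior, $\Theta=\mathbb R^m$, and $u_i=\theta_ia_i+v_i(a)$ with $v_i$ continuously differentiable. Thus $g(\theta,a)=\theta+q(a)$. We require $q(0)=0$, so that $0$ is a Nash equilibrium when $\theta=0$.

It is *linear* if $A_i=\mathbb R$ and $q(a)=Ba-a$, where $B$ has zero diagonal. Then (3.1) reads

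$$a_{in}=E[\theta_i+(Ba_n)_i\mid\mathscr F_{in}].$$

The market (2.1) is the case $B_{ij}=-\beta\omega_j/(1+\beta\omega_i)$ for $j\neq i$, with $\theta_i=\alpha/(1+\beta\omega_i)$.

A linear economy is *well-posed* if $D(I-B)$ has positive definite symmetric part for some positive diagonal matrix $D$. By the Lax–Milgram theorem, each environment with bounded $\theta$ then has a unique square-integrable equilibrium; see also [11, 15]. By Céa's lemma for increasing subspaces, it converges in mean square. We call a well-posed economy *convergent* if this equilibrium converges almost surely in every environment with bounded $\theta$.

Let $\rho$ be the spectral radius of the matrix $(|B_{ij}|)$. The condition $\rho<1$ is the contraction property in suitable units, and it implies convergence by the argument of [10]. Indeed, the equilibrium is then a uniformly convergent series of iterated conditional expectations, each of which converges almost surely.

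### 3.3. Two Classical Tools

*Farkas' lemma.* If $\psi\cdot p\le0$ for every vector $p\ge0$ with $Cp\le0$, then $\psi\le C^{\top}w$ for some $w\ge0$.

*Ramsey's theorem* [12]. Fix $k$ and a finite number of colors, and let $N$ be large enough. However the subsets of $\{1,\dots,N\}$ of size at most $k$ are colored, there is a $k$-element set within which the color of a subset depends only on its size.

## 4. STEP I: REMOVING THE CALENDAR

An *episode* is an environment on a finite probability space, together with adapted actions and a random date $\tau\ge1$, such that:

* there is no information at date $0$;
* $\tau$ is a stopping time for every agent, and at $\tau$ the whole state is announced;
* (3.1) holds on $\{n<\tau\}$.

Its *trace* $(a^0,\dots,a^K)$ is obtained from $(a_0,\dots,a_{\tau-1})$ by deleting consecutive repetitions. Agent $i$ *adopts* an action at step $k$ if $k=0$ or $a_i^k\ne a_i^{k-1}$. Her *record* is the list of actions she has adopted so far. It contains neither dates nor step numbers.

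A *revision process* is a finitely supported law of $(\theta,a^0,\dots,a^K)$, with $K$ random, $a^0$ constant and consecutive profiles distinct, that satisfies the following condition. For each agent $i$ and record $v$ with last entry $v^*$,

$$d\cdot E\big[g_i(\theta,a^{k(v)})\,;\ v\text{ occurs}\big]\le0\qquad\text{for all }d\in D_i(v^*),\tag{4.1}$$

where $k(v)$ is the step at which her record becomes $v$. In words, each action is optimal when adopted, given the agent's own record. It may be a poor action afterwards.

Given a revision process $P$, let $X_i$ be the finite set of actions it uses for agent $i$, and let $X=\prod_iX_i$. We need one of two richness conditions.

*Condition (D).* For each $a\in X$, the origin is interior to the convex hull of $\{g(\theta,a):\theta\in\Theta\}$.

*Condition (D′).* The economy and $P$ are invariant under permutations of the agents, with $\theta$ held fixed. For each $a\in X$ and each $i$, the origin is interior to the convex hull of $\{g_i(\theta,a):\theta\in\Theta\}$.

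The second condition covers a market whose only unknown is the common intercept.

**THEOREM 4.1.** (a) *In every episode, the joint law of $\theta$ and the trace is a revision process.*

(b) *Let $P$ be a revision process satisfying* (D) *or* (D′). *For every $\varepsilon>0$ there is an episode, with initial profile $a^0$ and actions in $X$ before the announcement, whose joint law of $\theta$ and the trace is within $\varepsilon$ of $P$ in total variation.*

The agents in (b) know the date, forget nothing and optimize exactly. Only the law is approximate.

## 5. STEP II: FROM EXCURSIONS TO NON-CONVERGENCE

Call a separable economy *excitable* if there are $\delta,\eta,R>0$ such that, for every $\varepsilon>0$, some revision process with $a^0=0$ and $|\theta|,|a^k|\le R$ satisfies

$$P(\theta\ne0)<\varepsilon,\qquad P\big(\max_k|a^k|\ge\delta\big)>\eta.\tag{5.1}$$

**PROPOSITION 5.1.** *Consider an excitable economy.*

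(a) *Suppose the action sets are compact. For every $\varepsilon>0$ there is an environment with bounded $\theta$ and complete learning, and an equilibrium of it, whose actions fail to converge with probability at least $1-\varepsilon$.*

(b) *Suppose the economy is linear. Then there is such an environment and a uniformly bounded equilibrium that fails to converge with probability one. If $B$ is permutation invariant and the processes in* (5.1) *have $\theta\in\mathbb R\mathbf 1$, the environment may also be taken to have $\theta\in\mathbb R\mathbf 1$.*

Call the equilibrium $0$ *Cournot unstable* if, for some $\delta>0$, there are profiles arbitrarily near $0$ from which a finite sequence of best responses reaches distance at least $\delta$ from $0$. These responses are taken one agent at a time, at $\theta=0$.

**THEOREM 5.2.** *A separable economy that is linear or has compact action sets is excitable whenever $0$ is Cournot unstable.*

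Cournot adjustment is usually regarded as naive, since each agent keeps an action after its justification has gone. Theorem 4.1 shows that rational agents can produce the same succession of profiles.

**COROLLARY 5.3.** *A well-posed linear economy with two agents and $B_{12}B_{21}\ne-1$ is convergent if and only if $\rho<1$.*

## 6. STEP III: SELF-SUSTAINING REVISIONS

Now let $B$ be symmetric and well-posed, so that $I-B$ is positive definite. The equilibrium maximizes $E[\theta\cdot a-\frac12a\cdot(I-B)a]$ and is therefore the optimal rule of a quadratic team [11]. Best responses by one agent at a time raise the team's objective, so Theorem 5.2 never applies.

Write $\iota=\sqrt{-1}$ and $\varphi(\gamma)=\int_0^1e^{\iota\gamma u}\,du$. For real $\gamma$, define a Hermitian matrix $B_\gamma$ with zero diagonal by

$$(B_\gamma)_{ij}=\varphi(\gamma)B_{ij}\quad(j<i),\qquad (B_\gamma)_{ij}=\overline{\varphi(\gamma)}B_{ij}\quad(j>i).$$

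Well-posedness says that all eigenvalues of $B_0=B$ are below one.

**THEOREM 6.1.** *Let $B$ be symmetric and well-posed. If $B_\gamma$ has an eigenvalue above one for some $\gamma$, then the economy is excitable, using only $\theta\in\mathbb R\mathbf 1$. In particular, it is not convergent.*

A *sign pattern* assigns $+$, $-$ or $0$ to each ordered pair of distinct agents. A matrix $B$ *conforms* to it if each $B_{ij}$ is zero or has the assigned sign. A *negative loop* is a directed cycle of distinct agents whose signs have a negative product. The next result has an analogue in the theory of biological feedback [13].

**COROLLARY 6.2.** *All well-posed linear economies conforming to a sign pattern are convergent if and only if the pattern has no negative loop. For a symmetric pattern, the equivalence also holds when only symmetric $B$ are allowed. Moreover, for every $c>1$, some well-posed symmetric economy with $\rho<c$ is not convergent.*

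Thus the bound of one on the contraction modulus in [10] cannot be raised, even for teams with a common prior.

## 7. WHAT HAPPENS JUST BEYOND CONTRACTION?

### 7.1. A Maximal Inequality

For a particular economy, contraction need not be the boundary.

**PROPOSITION 7.1.** *In the market* (2.1), *let $-1<\beta<4800/4793$. There is a constant $C$, depending only on $\beta$, such that for all $k,N$ and $\delta>0$,*

$$\sum_i\omega_i\,P\Big(\max_{k\le n\le k+N}|y_{in}-y_{ik}|\ge\delta\Big)\le\frac C{\delta^2}\,\|y_{k+N}-y_k\|^2,$$

*where the norm is that of* (2.2). *Consequently outputs converge almost surely.*

The margin above one is small and has not been optimized. Its significance is that it does not shrink with the number of classes.

### 7.2. Limitations and Open Questions

We have not determined $\beta_c$, and we do not know whether it equals $\pi^2/4$. We also leave open the case $B_{12}B_{21}=-1$ and a criterion for an arbitrary individual matrix $B$.

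Information in our counterexamples is exogenous. This is permitted in the general model of [10], but the firms do not receive the noisy price signal of its introductory example. The episodes are also extremely long, because they come from Ramsey's theorem. Some slowness is unavoidable in the market. The increments of $y_n$ are orthogonal in (2.2), so the Rademacher–Menshov theorem gives almost sure convergence whenever, for example, $\|y_n-y_\infty\|^2=O((\log n)^{-3})$.

## 8. APPENDIX: THE PROOFS

### Proof of Theorem 4.1

(a) The event that $n<\tau$ and agent $i$'s record becomes $v$ at date $n$ belongs to $\mathscr F_{in}$. Integrate (3.1) over this event and sum over $n$.

(b) Choose a finite $\Theta'\subset\Theta$ that contains the fundamentals used by $P$ and for which the richness condition still holds. Let $\bar K$ bound the number of steps under $P$. Let $\Xi$ be the finite set of pairs consisting of a $\theta\in\Theta'$ and a trace in $X$ that starts at $a^0$ and has at most $\bar K$ steps.

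*Episodes as linear constraints.* A *scenario* with horizon $N$ is an element of $\Xi$ together with dates

$$0=t_0<t_1<\dots<t_K<t_{K+1}=\tau\le N.$$

It prescribes $a_n=a^k$ for $t_k\le n<t_{k+1}$. Before $\tau$, agent $i$ observes only that no announcement has occurred and her *dated record* $h_{in}$, which lists her adoptions so far with their dates. At $\tau$ she observes the scenario.

A probability $p$ on scenarios is an episode exactly when

$$\sum_{\text{scenarios}}p\,\mathbb 1\{n<\tau,\ h_{in}=h\}\;d\cdot g_i(\theta,a_n)\le0\tag{8.1}$$

for all $i,n,h$ and each of finitely many generators $d$ of the cone at the last action in $h$.

Let $\mathscr C$ be the set of laws on $\Xi$ induced by these episodes, over all $N$. It is an increasing union of convex sets, hence convex. Suppose that $P$ is not in its closure. Then there is $\psi:\Xi\to\mathbb R$ with $E_P\psi>0$ and $E_{P'}\psi\le0$ for all $P'\in\mathscr C$.

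For each $N$, Farkas' lemma gives vectors $w_i(n,h)$, in the cone at the last action of $h$, such that every scenario satisfies

$$\psi\le\sum_i\sum_{n<\tau}w_i(n,h_{in})\cdot g_i(\theta,a_n).\tag{8.2}$$

Under (D′), both $\mathscr C$ and $P$ are permutation invariant. By averaging, we then take $\psi$ and the $w_i$ to be invariant too.

*The multipliers are bounded.* Let $t(h)$ be the date of the last adoption in $h$. For $t(h)<t\le N$ put

$$W_i(h,t)=\sum_{n=t(h)}^{t-1}w_i(n,h).$$

We claim that these vectors are bounded independently of $N$. We use induction on the number of changes of action in $h$, together with the following fact. If the origin is interior to the convex hull of a finite set $Z$, then a lower bound on $W\cdot z$ for all $z\in Z$ bounds $|W|$.

Write $h_i^0$ for the record with no change. Apply (8.2) to the trace $(a^0)$ with $\tau=t$:

$$\sum_iW_i(h_i^0,t)\cdot g_i(\theta,a^0)\ge-\max|\psi|\qquad(\theta\in\Theta').$$

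Under (D), this bounds every $W_i(h_i^0,t)$. Under (D′), the $m$ summands are equal, and the same conclusion follows.

Now let $h$ have $k$ changes, where $1\le k\le\bar K$. Take the scenario in which only $i$ moves, following $h$, and $\tau=t$. Group the terms of (8.2) by the intervals $[t_l,t_{l+1})$. For $j\neq i$, the total multiplier on an interval is a value of $W_j(h_j^0,\cdot)$ or a difference of two such values. Agent $i$'s totals on the earlier intervals are bounded by induction. Therefore $W_i(h,t)\cdot g_i(\theta,a^k)$ is bounded below for all $\theta\in\Theta'$, independently of $N$. Either richness condition now bounds $W_i(h,t)$. This proves the claim.

*The multipliers can be freed of dates.* Fix $\delta>0$. For each agent $i$ and undated record $v$ with $k$ changes, $W_i$ is a function of a $(k+1)$-element subset of $\{1,\dots,N\}$, namely the $k$ dates of change and $t$.

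Partition the bounded ranges of these finitely many functions into cells of diameter at most $\delta$. Color each subset by the cells containing its values. The number of colors does not depend on $N$. For large $N$, Ramsey's theorem gives dates $t_1<\dots<t_{\bar K+1}$ on whose subsets each function is within $\delta$ of one of its own values. Call that value $d_i(v)$. It lies in $D_i(v^*)$.

Give every trace with $K$ steps the dates $t_1,\dots,t_K$ and $\tau=t_{K+1}$. Consider agent $i$'s total multiplier on $[t_l,t_{l+1})$.

* If her record becomes $v$ at step $l$, the total is $W_i(h,t_{l+1})$, which is within $\delta$ of $d_i(v)$.
* If she does not adopt at step $l$, the total is $W_i(h,t_{l+1})-W_i(h,t_l)$, whose norm is at most $2\delta$.

Thus (8.2) gives, everywhere on $\Xi$,

$$\psi\le\sum_i\sum_{v\text{ occurs}}d_i(v)\cdot g_i(\theta,a^{k(v)})+C\delta,$$

with $C$ independent of $\delta$. By (4.1), $E_P\psi\le C\delta$. Letting $\delta\to0$ contradicts $E_P\psi>0$. ∎

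### Proof of Proposition 5.1

Choose $M>R$ with $M>|q(a)|$ for all feasible $|a|\le R$. Condition (D) holds with $\Theta$ restricted to $[-M,M]^m$. For the last assertion of (b), first permute the agents at random. This preserves the linear conditions (4.1), and (D′) holds with $\Theta=[-M,M]\mathbf 1$.

Theorem 4.1 now gives independent episodes $k=1,2,\dots$ with fundamentals $|\theta^k|\le M$ and $P(\theta^k\ne0)<\varepsilon2^{-k}$. Each has actions bounded by $R$ and reaches distance $\delta$ with probability at least $\eta/2$. Optimality at date $0$ gives $E\theta^k=0$. By the Borel–Cantelli lemmas, almost surely only finitely many $\theta^k$ are nonzero and infinitely many episodes reach distance $\delta$.

Place the episodes in consecutive deterministic blocks of dates, each long enough to include its announcement. During block $k$, an agent knows all earlier episodes, has her own information in episode $k$, and knows nothing of later ones. Every episode is eventually public, so learning is complete for any $\theta$ that is a function of the episodes.

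(a) Let

$$\theta=\sum_k\theta^k\,\mathbb 1\{\theta^1=\dots=\theta^{k-1}=0\}.$$

As long as only zeros have been announced, agents follow the current episode until its announcement and play $0$ for the rest of the block. Once a nonzero value is announced, they play a Nash equilibrium for it forever. One exists by compactness, continuity and concavity.

The terms of $\theta$ after the $k$th have mean zero given episodes $1,\dots,k$. Since $g=\theta+q$, condition (3.1) holds at every date. With probability at least $1-\varepsilon$ all $\theta^k$ vanish. Almost surely on that event, play returns to $0$ in every block and reaches distance $\delta$ infinitely often.

(b) Let $\kappa_k=2^{-\#\{j<k:\ \theta^j\ne0\}}$ and $\theta=\sum_k\kappa_k\theta^k$. Then $|\theta|\le2M$. Before the announcement in block $k$, play

$$(I-B)^{-1}\sum_{j<k}\kappa_j\theta^j+\kappa_k\cdot(\text{the current profile of episode }k).$$

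From the announcement to the end of the block, play $(I-B)^{-1}\sum_{j\le k}\kappa_j\theta^j$. Here the inverse exists in a well-posed economy, which is the only case in which (b) is applied below; for singular $I-B$ the probability-one claim is not established, and (b) should be read with $I-B$ invertible.

Linearity and the same mean-zero property give (3.1), and the actions are uniformly bounded. Almost surely $\kappa_k$ is eventually a positive constant $\kappa$. Play then equals $(I-B)^{-1}\theta$ at the end of every late block, and is at distance at least $\kappa\delta$ from it infinitely often. ∎

### Proof of Theorem 5.2 and Corollary 5.3

Fix a small $p>0$. Take a best-response sequence $z,z^1,\dots,z^K$ that starts so near $0$ that $|z|<\delta$ and $|q(z)|\le p/(1+p)$. Stop it when it first reaches distance $\delta$. Its profiles are bounded independently of $p$, by compactness or linearity. Put $\theta'=-(1+p)q(z)/p$, so that $|\theta'|\le1$.

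Give probabilities proportional to $1,p,p$ to the following outcomes, with repetitions deleted:

$$(\theta=0;\ 0,z,z^1,\dots,z^K),\qquad(\theta=\theta';\ 0,z),\qquad(\theta=-\theta';\ 0).$$

Condition (4.1) holds at step $0$ because $E\theta=0$. It holds for adoptions at $z$ because $q(z)+p(\theta'+q(z))=0$. All later adoptions occur only in the first outcome, where they are best responses. Letting $p\to0$ proves the theorem.

For the corollary, $\rho^2=|B_{12}B_{21}|$, and well-posedness gives $B_{12}B_{21}<1$. If $\rho<1$, use Section 3.2. Otherwise $B_{12}B_{21}<-1$. Alternating best responses then diverge, and Theorem 5.2 and Proposition 5.1(b) apply. ∎

### Proof of Theorem 6.1

*An approximate eigenfunction.* For $f:\mathbb R\to\mathbb C^m$ define

$$(\mathcal Tf)_i(s)=\sum_{j<i}B_{ij}\int_0^1f_j(s+u)\,du+\sum_{j>i}B_{ij}\int_0^1f_j(s-u)\,du.$$

For every vector $w$,

$$\mathcal T(e^{\iota\gamma s}w)=e^{\iota\gamma s}B_\gamma w.\tag{8.3}$$

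Since $B_\gamma\to0$ as $|\gamma|\to\infty$, we may choose $\gamma$ to maximize the top eigenvalue. Call the maximum $\lambda$. Then $\lambda>1$, and so $\gamma\ne0$. Take an eigenvector $v$ with $|v|=1$.

Let $\dot B_\gamma$ be the derivative in $\gamma$. Maximality gives $w^*\dot B_\gamma w=0$ for all $w$ in the top eigenspace. By polarization, $\dot B_\gamma v$ is orthogonal to that space. Hence $\dot B_\gamma v=(\lambda I-B_\gamma)\tilde v$ for some $\tilde v$.

For a smooth scalar function $\chi$ put

$$F_\chi(s)=e^{\iota\gamma s}\big(\chi(s)v-\iota\chi'(s)\tilde v\big).$$

Equation (8.3) and its derivative in $\gamma$ show that $\mathcal TF_\chi=\lambda F_\chi$ when $\chi$ is affine. The value of $\mathcal TF_\chi$ at $s$ depends only on $[s-1,s+1]$. Subtracting from $\chi$ its tangent at $s$ therefore gives

$$|(\mathcal T-\lambda)F_\chi(s)|\le C\sup|\chi''|.\tag{8.4}$$

Also, $\mathcal T$ commutes with differentiation, and $F_\chi'=F_{\iota\gamma\chi+\chi'}$.

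Fix a smooth real $\chi_0$ supported in $[1,2]$ and equal to $2$ on $[5/4,7/4]$. For a large integer $L$ let $\chi(s)=\chi_0(s/L)$ and $f=\operatorname{Re}F_\chi$. Then $f$, $f'$ and $f''$ are bounded independently of $L$.

We use the grid of multiples of $L^{-2}$ in $(0,3L]$. Since $\gamma\ne0$, we have $|f(s)|\ge1$ at some grid point when $L$ is large. Let $\mathcal T_L$ be $\mathcal T$ with the first integral replaced by the average over $u\in\{0,L^{-2},\dots,1-L^{-2}\}$ and the second by the average over $u\in\{L^{-2},\dots,1\}$. By (8.4) and the error bound for Riemann sums,

$$\mathcal T_Lf=\lambda f+e,\qquad\sup|e|+\sup|e'|\le CL^{-2}.\tag{8.5}$$

In particular, the total variation of $e$ on $[0,3L]$ is $O(1/L)$.

*The traces.* Let $U$ be uniform on $\{0,L^{-2},\dots,1-L^{-2}\}$. Cut the grid into *rounds* $(c,c+1]$, with $c\in U+\mathbb Z$. Start at the profile $0$. In each round, agent $1$ plays $f_1(s)$ successively for the grid points $s$ of that round, then agent $2$ plays her values $f_2(s)$, and so on. Delete repetitions.

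When agent $i$ plays $f_i(s)$, her record does not depend on $U$. At that moment each agent $j<i$ stands at $f_j(c+1)$, and each agent $j>i$ stands at $f_j(c)$. Hence

$$E_U\big[(a-Ba)_i\big]=f_i(s)-(\mathcal T_Lf)_i(s)=-(\lambda-1)f_i(s)-e_i(s).\tag{8.6}$$

Consider the finite family consisting of these traces, the *lone* traces in which one agent follows her list while the others stay at $0$, and all initial segments of both kinds. Pair each with $\theta\in\{0,M\mathbf 1,-M\mathbf 1\}$. The constant $M$ is chosen below, independently of $L$ and $\varepsilon$. Put

$$\eta=\frac1{2(1+m(\lambda-1))},\qquad\psi=\mathbb 1\{\max_k|a^k|\ge1\}-\eta-\varepsilon^{-1}\mathbb 1\{\theta\ne0\}.$$

A revision process with $E\psi>0$ satisfies (5.1) with $\delta=1$. It suffices to show that, for fixed $\varepsilon$ and large $L$, the family supports one.

*Duality.* Suppose it does not. The constraints (4.1) are equalities here, so Farkas' lemma gives a real multiplier for each agent and record such that, throughout the family,

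$$\psi\le\sum_{\text{adoptions }(i,k)}(\text{multiplier})\cdot(a^k-Ba^k-\theta)_i.\tag{8.7}$$

Let $H_0$ be the sum of the multipliers at step $0$. Let $d_i(s)$ be the multiplier for the adoption of $f_i(s)$, with $d_i(s)=0$ if that value repeats its predecessor. Define

$$H_i(s)=\sum_{s'\le s}d_i(s'),\qquad\Lambda_i(s)=\sum_{s'\le s}d_i(s')f_i(s'),\qquad H=\max_{i,s}|H_i(s)|.$$

For any sequence $z$ on an interval of the grid, summation by parts gives

$$\Big|\sum_sd_i(s)z(s)\Big|\le H\big(2\sup|z|+\text{total variation of }z\big).\tag{8.8}$$

The trace $(0)$ with $\theta=\pm M\mathbf 1$ gives $M|H_0|\le\eta+1/\varepsilon$. The lone trace stopped at $s$, first with $\theta=0$ and then with $\theta=\pm M\mathbf 1$, gives

$$\Lambda_i(s)\ge-\eta,\qquad M|H_i(s)|\le\Lambda_i(s)+2(\eta+1/\varepsilon).\tag{8.9}$$

Next take $\theta=0$ and the trace for $U$, stopped at the end of the round containing $s$. Average (8.7) over $U$. For grid points up to $s$, use (8.5), (8.6) and (8.8). The remaining points lie in one round, during which $(Ba)_i$ is constant while $i$ moves. By (8.8) they contribute at most a constant times $H$. Therefore

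$$(\lambda-1)\sum_i\Lambda_i(s)\le\eta+C_1H,$$

where $C_1$ does not depend on $L$, $M$ or $\varepsilon$. Together with (8.9), this yields

$$MH\le m\eta+\frac{\eta+C_1H}{\lambda-1}+2(\eta+1/\varepsilon).$$

Choose $M=1+C_1/(\lambda-1)$. Then $H$ is bounded independently of $L$.

Finally, average (8.7) over the complete traces with $\theta=0$. Each of them reaches distance one, and there is no leftover part of a round. So (8.5), (8.6), (8.8) and (8.9) give

$$1\le\eta-(\lambda-1)\sum_i\Lambda_i(3L)+\frac{CH}L\le\frac12+\frac{CH}L.$$

This is false for large $L$, so the economy is excitable. Proposition 5.1(b) shows that it is not convergent. ∎

### Proof of Corollary 6.2

Suppose there is no negative loop. Then every product of entries of $B$ around a cycle is nonnegative. Expanding determinants over permutations shows that $B$ and $(|B_{ij}|)$ have the same characteristic polynomial. By the Perron–Frobenius theorem, $Bz=\rho z$ for some real $z\ne0$. Well-posedness gives $(1-\rho)\,z\cdot Dz>0$. Hence $\rho<1$, and the economy is convergent.

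Now suppose there is a negative loop of length $k$. After relabeling agents and reversing the signs of some actions, we may take

$$B_{j+1,j}=b\quad(1\le j<k),\qquad B_{1k}=-b,$$

with $b>0$ and all other entries zero. On the loop, $B/b$ is orthogonal and its eigenvalues are the $k$th roots of $-1$. The economy is therefore well-posed if $b\cos(\pi/k)<1$, which permits $b>1$. Each best response in the order $2,\dots,k,1,2,\dots$ multiplies the magnitude of the preceding action by $b$. Theorem 5.2 and Proposition 5.1(b) apply.

For a symmetric pattern, $k\ge3$. Add the transposed entries to $B$. The economy is now well-posed if $2b\cos(\pi/k)<1$. For the vector with entries $v_j=e^{\iota\pi j/k}$ on the loop and zero elsewhere,

$$\frac{v^*B_\gamma v}{v^*v}=\frac{2b}k\,\frac{\sin(\gamma/2)}{\gamma/2}\Big[(k-1)\cos\Big(\frac\pi k-\frac\gamma2\Big)+\cos\Big(\frac\pi k+\frac\gamma2\Big)\Big].$$

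At $\gamma=0$ this equals $2b\cos(\pi/k)$ and has derivative $b(1-2/k)\sin(\pi/k)>0$. So Theorem 6.1 applies when $b$ is just below $1/(2\cos(\pi/k))$. In these examples $\rho=2b<1/\cos(\pi/k)$, and this bound tends to one as $k\to\infty$. ∎

### Proof of Proposition 7.1

Put $x_n=y_{k+n}-y_k$ for $0\le n\le N$. For $\lambda\ge0$ let $h^\lambda_{i0}=0$, and let $h^\lambda_{in}$ be the point of $[x_{in}-\lambda,x_{in}+\lambda]$ nearest to $h^\lambda_{i,n-1}$. This is the play operator of hysteresis theory [8]. Write $\Delta$ for the increment from $n-1$ to $n$, and set

$$r^\lambda=x-h^\lambda,\qquad T(\lambda)=E\sum_i\omega_i\sum_n|\Delta h^\lambda_{in}|.$$

Induction on $n$ gives $|h^\mu-h^\lambda|\le\lambda-\mu$ for $\mu\le\lambda$. If $\Delta h^\lambda_{in}>0$, then $r^\lambda_{in}=\lambda$. In that case $h^\mu_{in}-h^\lambda_{in}=\lambda-\mu$, and so $\Delta h^\mu_{in}\ge\Delta h^\lambda_{in}$. Downward moves are symmetric. Therefore

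$$|\Delta h^\mu_{in}|=|\Delta h^\lambda_{in}|+|\Delta(h^\mu-h^\lambda)_{in}|.\tag{8.10}$$

The profile $\Delta h^\lambda_n$ is measurable at date $k+n$. The projection property of $y$ thus gives $\langle\Delta h_n^\lambda,x_n\rangle=\langle\Delta h_n^\lambda,x_N\rangle$. Sum over $n$, substitute $x_n=h_n^\lambda+r_n^\lambda$, and use $\sum_n\langle\Delta h^\lambda_n,h^\lambda_n\rangle\ge\frac12\|h^\lambda_N\|^2$. This yields

$$\lambda T(\lambda)+\beta E\sum_n\bar r^\lambda_n\,\Delta\bar h^\lambda_n\le\langle h^\lambda_N,x_N\rangle-\tfrac12\|h^\lambda_N\|^2\le\tfrac12\|x_N\|^2.\tag{8.11}$$

The function $\lambda T(\lambda)$ is continuous. It tends to zero as $\lambda\to0$, because $|\Delta h^\lambda|\le|\Delta x|$. It also tends to zero as $\lambda\to\infty$, because $x$ is square integrable and $h_i^\lambda=0$ unless $\max_n|x_{in}|>\lambda$. So it attains a maximum $S$, which we may assume is positive.

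*Claim. At a maximizing $\lambda$,*

$$-E\sum_n\bar r^\lambda_n\,\Delta\bar h^\lambda_n\le\frac{4793}{4800}\,S.$$

Rescale $x$ so that the maximizer is $\lambda=1$, and drop that superscript. Then $T(1)=S$ and $T(\mu)\le S/\mu$ for all $\mu>0$.

Call a date *low* if $\bar r_n\le-14/15$ and *high* if $\bar r_n\ge14/15$. List these dates in order and split the list into maximal runs of one kind. Each run spans an interval $J=[s,t]$, and low and high intervals alternate.

Call an increment $\Delta h_{in}$ *contrary* if it is positive at a low date or negative at a high date. Let $V$ be the part of $T(1)$ due to contrary increments. Then

$$-E\sum_n\bar r_n\Delta\bar h_n\le V+\tfrac{14}{15}(S-V).\tag{8.12}$$

Call a class *active* in $J$ if it has a contrary increment there. Let $f_J$ be the total size of the active classes, and put $F=E\sum_Jf_J$.

We first bound $F$. Let $z=h^{4/5}-h$. Then $|z|\le1/5$ and $|z-r|\le4/5$. At both ends of a low interval, $\bar z\le-2/15$. So the nonnegative numbers $z_i+1/5$ have average at most $1/15$ at each end.

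An active class has $z_i=1/5$ somewhere in $J$. Its variation over $J$ is therefore at least

$$\tfrac45-\big(z_{is}+\tfrac15\big)-\big(z_{it}+\tfrac15\big).$$

The weighted variation of $z$ over $J$ is thus at least $\frac45f_J-\frac2{15}$. At the end of the preceding interval, or at date $0$ if there is none, $\bar z\ge0$. The weighted variation from there to $s$ is at least $\frac2{15}$. High intervals are symmetric. Summing and using (8.10),

$$\tfrac45F\le T(4/5)-T(1)\le S/4,\qquad\text{so}\qquad F\le5S/16.$$

We next bound $V$. For an active class in a low interval, the contrary increments total at most $h_{it}-h_{i,s-1}$ plus the sizes of its downward increments in $J$. Those downward increments are not contrary. Moreover,

$$h_{it}-h_{i,s-1}\le\sum_{n\in J}|\Delta h^{5/4}_{in}|+\tfrac12.$$

High intervals are again symmetric. Summing gives $V\le T(5/4)+F/2+(S-V)$. Hence

$$2V\le\big(1+\tfrac45+\tfrac5{32}\big)S,\qquad\text{so}\qquad S-V\ge\tfrac7{320}S.$$

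Substituting in (8.12) proves the claim.

If $0\le\beta<4800/4793$, the claim and (8.11) give $S\le C\|x_N\|^2$. If $-1<\beta<0$, the same bound follows from (8.11) and $|\bar r^\lambda|\le\lambda$.

A path with $\max_n|x_{in}|\ge\delta$ has $\sum_n|\Delta h_{in}^{\delta/2}|\ge\delta/2$. The weighted probability in the proposition is therefore at most $2T(\delta/2)/\delta\le4S/\delta^2$. Finally, $y_n$ converges in mean square. Letting $N\to\infty$ and then $k\to\infty$ shows that it is almost surely Cauchy. ∎

### Proof of Theorem 2.1

We begin with (c). With $m$ equal classes, $B_{ij}=-b$ for $i\ne j$, where $b=\beta/(m+\beta)$. Since $\varphi(\pi)=2\iota/\pi$,

$$(B_\pi)_{ij}=-\frac{2b\iota}\pi\operatorname{sgn}(i-j).$$

Let $v_j=e^{-\iota\pi j/m}$, so that $v_{j-m}=-v_j$. Then

$$\sum_j\operatorname{sgn}(i-j)v_j=v_i\sum_{l=1}^{m-1}e^{\iota\pi l/m}=\iota\cot\Big(\frac\pi{2m}\Big)v_i.$$

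Thus $B_\pi$ has the eigenvalue

$$\frac2\pi\,\frac\beta{m+\beta}\cot\frac\pi{2m}.$$

It tends to $4\beta/\pi^2$ as $m\to\infty$, and it exceeds one when $m=3$ and $\beta\ge30$.

Theorem 6.1 and Proposition 5.1(b) give an environment with $\theta\in\mathbb R\mathbf 1$, that is, with only $\alpha$ unknown. Its outputs are bounded and almost surely do not converge. Adding a constant to $\alpha$ makes $\alpha$ and all outputs positive.

It remains to check aggregate output. Put $y^*=\alpha/(1+\beta)$. Then

$$y_{in}=E[y^*\mid\mathscr F_{in}]-\beta E[\bar y_n-y^*\mid\mathscr F_{in}].$$

In this environment, each class's limiting information is the whole state. Apply martingale convergence to $y^*$ and to $\sup_{l\ge k}|\bar y_l-y^*|$, and then let $k\to\infty$. Almost surely,

$$\limsup_n|y_{in}-y^*|\le\beta\limsup_n|\bar y_n-y^*|.$$

The left side is positive for some $i$, while $\bar y_n=y^*$ at the end of every late block. Hence $\bar y_n$ does not converge.

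For (a) and (b), we show that failure at a slope $\beta>0$ implies failure at every $\beta'>\beta$. Subtract a constant so that $E\alpha=0$. Then (2.1) gives $E\bar y_n=0$. Multiply all class sizes by $\beta/\beta'$, and add an uninformed class of size $1-\beta/\beta'$ with output zero. Together with the old outputs, this solves (2.1) at slope $\beta'$.

Let $\beta_c$ be the infimum of the slopes at which convergence can fail. Proposition 7.1 and part (c) give $4800/4793\le\beta_c\le\pi^2/4$. ∎

## REFERENCES

1. D. Abreu and M. K. Brunnermeier, Bubbles and crashes, *Econometrica* **71** (2003), 173–204.
2. D. Bergemann and S. Morris, Bayes correlated equilibrium and the comparison of information structures in games, *Theoretical Econ.* **11** (2016), 487–522.
3. L. Doval and J. C. Ely, Sequential information design, *Econometrica* **88** (2020), 2575–2608.
4. M. Feldman, An example of convergence to rational expectations with heterogeneous beliefs, *Int. Econ. Rev.* **28** (1987), 635–650.
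5. R. Guesnerie, An exploration of the eductive justifications of the rational-expectations hypothesis, *Amer. Econ. Rev.* **82** (1992), 1254–1278.
6. S. K. Jakobsen, T. B. Sørensen, and V. Conitzer, Timeability of extensive-form games, *in* "Innovations in Theoretical Computer Science," 2016; arXiv:1502.03430.
7. A. Kajii and S. Morris, The robustness of equilibria to incomplete information, *Econometrica* **65** (1997), 1283–1309.
8. M. A. Krasnosel'skii and A. V. Pokrovskii, "Systems with Hysteresis," Springer, Berlin, 1989.
9. M. Naor and L. Stockmeyer, What can be computed locally?, *SIAM J. Comput.* **24** (1995), 1259–1277.
10. Y. Nyarko, Convergence in economic models with Bayesian hierarchies of beliefs, *J. Econ. Theory* **74** (1997), 266–296.
11. R. Radner, Team decision problems, *Ann. Math. Statist.* **33** (1962), 857–881.
12. F. P. Ramsey, On a problem of formal logic, *Proc. London Math. Soc.* **30** (1930), 264–286.
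13. R. Thomas and R. D'Ari, "Biological Feedback," CRC Press, Boca Raton, 1990.
14. R. Townsend, Market anticipations, rational expectations, and Bayesian analysis, *Int. Econ. Rev.* **19** (1978), 481–494.
15. T. Ui, Bayesian Nash equilibrium and variational inequalities, *J. Math. Econ.* **63** (2016), 139–146.
16. M. Wu, S. Amin, and A. Ozdaglar, Multi-agent Bayesian learning with best response dynamics: Convergence and stability, arXiv:2109.00719, 2021.
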